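\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\lb}{\llbracket}
\newcommand{\rb}{\rrbracket}

\begin{document}

\title{Uniform Uniqueness for Discrete Tomographic Phase Retrieval with One Mask and $O(n)$ Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dark-field tomographic phase retrieval is studied for complex $n\times n\times n$ objects, with projections given by the discrete X-ray transform on a $(2n-1)\times(2n-1)$ grid. For all sufficiently large $n$, it is proved that one known random phase mask and $1800n$ random directions, $600n$ from each of the three coordinate families, almost surely determine \emph{all objects simultaneously} up to a global phase factor. It is also proved that no scheme with fewer than $n/2$ directions has this property. Uniform uniqueness therefore takes $\Theta(n)$ diffraction patterns, the same order as in Fannjiang's theorem for an object fixed before the mask is drawn.
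\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In tomographic phase retrieval a 3D object is viewed from several directions, and only the far-field intensity of each projection is recorded. Random coding of the wave makes it possible to work with one diffraction pattern per direction; see \cite{RPI} for a recent experiment.

Fannjiang \cite{F21} analyzed this set-up for $n\times n\times n$ objects. His main theorem states that $n+1$ patterns in suitable directions, all coded by one random phase mask, determine the object with probability one, provided that none of the projections used is supported on a line. The sequel \cite{F22} revisits the argument with the further hypothesis that the object has nonzero sum. Both papers rest on the almost sure irreducibility of the $z$-transform of a masked projection \cite{F12,Hayes}. The exceptional set of masks then depends on the object, and these results do not say whether any one mask serves all objects.

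This note asks how far the guarantee can be strengthened in that respect. Call a scheme \emph{uniformly unique} if any two objects with the same data differ by a global phase factor. Does one mask allow uniform uniqueness, and how many directions does it take?

Uniform uniqueness in $\IC^d$ is known for $4d-4$ generic intensity measurements \cite{CEHV} and for $O(\log d)$ specially designed masks applied to the whole signal \cite{BCM}. Neither result applies here, since the mask is fixed and acts only on projections. A scheme with $O(n)$ directions has $O(n^2)$ free parameters against $n^3$ unknowns, too few for the dimension count of \cite{BCE,CEHV}. Our argument does not use irreducibility. It degenerates the mask algebraically to a window and a narrow reference strip, and shows that every ambiguity leads to a linear degeneracy of many projections.

Section \ref{sec:model} fixes the model. In Section \ref{sec:discrete} we show that these degeneracies can occur in only $O(n)$ generic directions. In Section \ref{sec:patterns} we prove that uniform uniqueness needs at least $n/2$ directions and, for a phase mask, all three families of directions (Theorem \ref{thm:lower}); we then analyze the degenerate mask. The main results, for a generic scheme and sufficiently large $n$, are in Section \ref{sec:unique}. With $600n$ directions from one family, every object not supported on the corresponding coordinate plane is determined (Theorem \ref{thm:one}). With $600n$ directions from each family, every object is determined (Theorem \ref{thm:all}). The order $n$ is thus optimal, although the constants are far apart. Section \ref{sec:conclude} discusses what remains open.

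\section{Forward model}\label{sec:model}

We use the Born-projection model of \cite{F21} in the dark-field mode, with the discretization of \cite{AS}. Write $\lb k,l\rb=[k,l]\cap\IZ$. For $n\ge2$ let
\[
\IZ_n=\lb-\lfloor n/2\rfloor,\lfloor (n-1)/2\rfloor\rb,\qquad p=2n-1,\qquad \IZ_p=\lb1-n,n-1\rb,\qquad \omega=e^{2\pi\im/p}.
\]
An object is an element of $V=\IC^{\IZ_n^3}$. Its projection in the direction $\bt=x(\alpha,\beta)$ is
\begin{equation}\label{proj}
f_\bt(c)=\sum_{x,y,z\in\IZ_n}f(x,y,z)\,D_p(\alpha x+c_1-y)\,D_p(\beta x+c_2-z),\qquad c=(c_1,c_2)\in\IZ_p^2,
\end{equation}
where $D_p(t)=p^{-1}\sum_{j\in\IZ_p}e^{2\pi\im jt/p}$ is the real-valued Dirichlet kernel. These directions form the $x$-family. The $y$- and $z$-families are obtained by permuting the coordinates of the object. Oblique projections generally do not vanish outside $\IZ_n^2$, and we keep them on the whole of $\IZ_p^2$.

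A phase mask is an array $\mu(c)=e^{\im\phi(c)}$ on $\IZ_p^2$. It is known and is the same for all directions. The coded diffraction pattern in the direction $\bt$ is
\[
\Big|\sum_{c\in\IZ_p^2}\mu(c)f_\bt(c)e^{-2\pi\im c\cdot \xi}\Big|^2,\qquad \xi\in\frac1{2p-1}\lb1-p,p-1\rb^2.
\]
With the bilinear notation $(u\star u')(d)=\sum_{c-c'=d}u(c)u'(c')$, this pattern is equivalent to the autocorrelation
\begin{equation}\label{auto}
(\mu f_\bt)\star(\mu^{-1}\bar f_\bt).
\end{equation}

To slopes $(\alpha,\beta)$ we attach the point $\tau=(a,b)=(e^{2\pi\im\alpha/p},e^{2\pi\im\beta/p})$. A list of directions is \emph{generic} if all its coordinates $a_l,b_l$ are algebraically independent over $\IQ$. A scheme $(\mu,\cT)$, with $\cT$ its set of directions, is \emph{generic} if these numbers and the $\mu(c)$ together are algebraically independent.

\begin{rmk}\label{rmk:generic}
If all phases and slopes are independent continuous random variables, for instance with slopes in $(-1,1)$, then the scheme is generic with probability one. Indeed, only countably many complex numbers are algebraic over a finitely generated subfield of $\IC$. There are also explicit generic schemes. By the Lindemann--Weierstrass theorem it suffices that the numbers $\phi(c)$, $2\pi\alpha_l/p$, $2\pi\beta_l/p$ be nonzero rational multiples of square roots of distinct primes.
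\end{rmk}

Except in Section \ref{sec:lower}, $n$ is assumed to exceed a sufficiently large absolute constant.

\section{Discrete tomography}\label{sec:discrete}

All directions in this section belong to the $x$-family. Write $V=V_0\oplus V_*$, where $V_0$ consists of the objects supported on the plane $x=0$ and $V_*$ of those vanishing there. Let $f_*$ be the component of $f$ in $V_*$. For $h\in V_0$ the projection $h_\bt=h(0,\cdot,\cdot)$ is independent of $\bt$ and is supported in $\IZ_n^2$.

Put $F(x,k)=\sum_{y,z}f(x,y,z)\omega^{-k_1y-k_2z}$ and $\tau^w=a^{w_1}b^{w_2}$. Then \eqref{proj} reads $f_\bt=P_\tau f$, where
\begin{equation}\label{slice}
(P_\tau f)(c)=p^{-2}\sum_{x\in\IZ_n}\sum_{k\in\IZ_p^2}\tau^{xk}F(x,k)\,\omega^{k\cdot c}.
\end{equation}
This defines $P_\tau$ for all $\tau\in(\IC^*)^2$, with entries that are Laurent polynomials in $\tau$ over $\IQ(\omega)$. We abbreviate $P_{\tau_l}$ to $P_l$.

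A nonzero polynomial of degree less than $n$ is nonzero at $n$ or more of the $p$-th roots of unity. Applying this in each variable gives the following fact.
\begin{itemize}
\item[(U)] A nonzero array supported in $\IZ_n$, respectively $\IZ_n^2$, has at least $n$, respectively $n^2$, nonzero Fourier coefficients on $\IZ_p$, respectively $\IZ_p^2$.
\end{itemize}

\subsection{Zeros of projections}

\begin{prop}\label{prop:zeros}
Let $\tau_1,\tau_2,\dots$ be generic. For every nonzero $f\in V_*$, fewer than $300n$ of the projections $P_lf$ have $p^2/36$ or more zeros in $\IZ_p^2$.
\end{prop}

\begin{proof}
Otherwise, after relabeling, there are $m=300n$ sets $Z_l\subset\IZ_p^2$ with $|Z_l|\ge p^2/36$ such that the system
\begin{equation}\label{system}
P_{\tau_l}f=0\ \text{ on }Z_l,\qquad l=1,\dots,m,
\end{equation}
has a nonzero solution in $V_*$. This condition is the vanishing of certain minors, which are Laurent polynomials over $\IQ(\omega)$. By genericity they vanish identically. So \eqref{system} has a nonzero solution in $V_*$ for \emph{every} choice of $m$ points of $(\IC^*)^2$.

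Let $W$ be the space of all arrays $F(x,k)$ with $x\in\IZ_n\setminus\{0\}$ and $k\in\IZ_p^2$. Then $\dim W<4n^3$, and $f\mapsto F$ identifies $V_*$ with a subspace of $W$. The group $(\IC^*)^2$ acts on $W$ by $(\sigma F)(x,k)=\sigma^{xk}F(x,k)$. Its weight space $W_w$, $w\in\IZ^2$, consists of the arrays supported on $\{xk=w\}$. In the orthonormal basis $e_k(c)=\omega^{k\cdot c}/p$ of $\IC^{\IZ_p^2}$, formula \eqref{slice} extends to $W$ as
\[
P_\tau F=\cS(\tau F),\qquad \cS F=p^{-1}\sum_{x,k}F(x,k)e_k.
\]
Define
\[
K_l=\{F\in W:\ P_iF=0\text{ on }Z_i\text{ for all }i\le l\},\qquad 0\le l\le m.
\]
We shall prove that, uniformly in $l<m$,
\begin{equation}\label{drop}
\dim K_l-\dim K_{l+1}\ge(1-o(1))\,n^2/72.
\end{equation}
Summing over $l$ gives $m\le(288+o(1))n$, a contradiction.

\emph{Step 1: a graded limit.} The solvability of \eqref{system} at the points $\tau_i\sigma^{-1}$ shows that $\sigma K_l\cap V_*\ne\{0\}$ for every $\sigma$. Let $\sigma(t)=(t^{2n^2},t)$, and let $K$ be the limit of $\sigma(t)K_l$ in the Grassmannian as $t\to0$. By compactness, $K$ contains a nonzero $F\in V_*$. Moreover, $K$ is invariant under every $\sigma(t)$, and $\sigma(t)$ acts by distinct powers of $t$ on the nonzero spaces $W_w$. Hence
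\begin{equation}\label{graded}
K=\bigoplus_w(K\cap W_w).
\end{equation}

\emph{Step 2: the dimension of $\cS K$.} Choose $x_0$ with $F(x_0,\cdot)\ne0$ and $|x_0|$ maximal. By (U), the support of $F(x_0,\cdot)$ contains a set $\Lambda$ of at least $(n^2-1)/2$ nonzero frequencies, no two of which are opposite. For $k\in\Lambda$, the component of $F$ in $W_{x_0k}$ lies in $K$ by \eqref{graded}. Its image under $\cS$ has a nonzero coefficient at $e_k$. Every other $e_{k'}$ in this image satisfies $xk'=x_0k$ with $|x|\le|x_0|$, so $k'=-k$ or $|k'|>|k|$. When $\Lambda$ is ordered by length, the coefficients of these images on $\Lambda$ form a nonsingular triangular matrix. Thus
\[
N:=\dim\cS K\ge(n^2-1)/2.
\]

\emph{Step 3: restriction to $Z=Z_{l+1}$.} Put $\varepsilon=|Z|/p^2\ge1/36$, and let $\Pi$ be the orthogonal projector onto $\cS K$. The rank of the restriction map $\cS K\to\IC^Z$ is the rank of $\Pi1_Z\Pi$. This operator has its eigenvalues in $[0,1]$, so its rank is at least $\operatorname{tr}(\Pi1_Z)$.

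Partition $\IZ_p^2\subset\IZ^2$ into $\{0\}$ and the punctured lines through the origin. Each $\cS W_w$ involves the frequencies of only one class. By \eqref{graded}, $\Pi$ is therefore block diagonal in the basis $(e_k)$, with one block per class. The entries of $1_Z$ in this basis are $\chi(k-k')$, where
\[
\chi(d)=p^{-2}\sum_{c\in Z}\omega^{d\cdot c},\qquad \chi(0)=\varepsilon,\qquad \sum_{d\bmod p}|\chi(d)|^2=\varepsilon.
\]
A residue modulo $p$ has at most four representatives in $\IZ_p^2-\IZ_p^2$. A nonzero representative is the difference of at most $p$ pairs lying in a common class, because it determines their line. Since $\Pi$ has trace $N$ and Hilbert--Schmidt norm $\sqrt N$, the Cauchy--Schwarz inequality for the off-diagonal terms gives
\[
\operatorname{tr}(\Pi1_Z)\ge\varepsilon N-\sqrt{4p\varepsilon N}\ge(1-o(1))\,n^2/72.
\]

By lower semicontinuity of rank, the same bound holds for the rank of $1_ZP_{\sigma(t)}$ on $K_l$ when $t\neq0$ is small. The space $K_l$ has a basis over $\IQ(\omega,\tau_1,\dots,\tau_l)$, and the coordinates of $\tau_{l+1}$ are algebraically independent over this field. Hence the rank of $1_ZP_\tau$ on $K_l$ is maximal at $\tau=\tau_{l+1}$. This proves \eqref{drop}.
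\end{proof}

\subsection{Projections on a strip}

The \emph{reference strip} consists of the lowest $r$ rows of the grid:
\[
R=\IZ_p\times J,\qquad J=\lb1-n,r-n\rb,\qquad r=\lfloor n/36\rfloor.
\]
For large $n$ we have
\begin{equation}\label{75}
75(r-1)>2n-2.
\end{equation}

\begin{prop}\label{prop:strip}
Let $\tau_1,\dots,\tau_{300n}$ be generic and let $f,g\in V_*$.
\begin{itemize}
\item[(i)] If $1_RP_lf$ and $1_RP_lg$ are linearly dependent for each $l$, then $f$ and $g$ are linearly dependent.
\item[(ii)] If all the arrays $1_RP_lf$ are multiples of one array $w$, then $f=0$.
\end{itemize}
\end{prop}

\begin{proof}
Counterexamples to (i) are parametrized by the Grassmannian of planes in $V_*$, and counterexamples to (ii) by the projective space of $V_*$. In both cases the hypothesis is the vanishing of $2\times2$ minors. By elimination theory, the lists $(\tau_l)$ for which the proposition fails form a Zariski closed set defined over $\IQ(\omega)$. It is enough to find one list outside this set. We take the grid
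\[
(a_i,b_s),\qquad 1\le i\le4n,\quad 1\le s\le75,
\]
with all the numbers $a_i,b_s$ algebraically independent.

For $x\ne0$ define
\[
\varphi^f_{xy}(\zeta)=p^{-1}\sum_{z\in\IZ_n}\sum_{k\in\IZ_p}f(x,y,z)(\zeta\omega^{-z})^k,\qquad
f^b(x,y,c_2)=\varphi^f_{xy}(b^x\omega^{c_2}),\quad c_2\in J.
\]
By \eqref{slice}, for $j\in\IZ_p$ and $c_2\in J$,
\begin{equation}\label{row}
\sum_{c_1\in\IZ_p}\omega^{-jc_1}(P_{(a,b)}f)(c)=F_{j,c_2}(a^j),\qquad
F_{j,c_2}(X):=\sum_{x\ne0}\sum_y f^b(x,y,c_2)\,\omega^{-jy}X^x.
\end{equation}

\emph{Step 1: one value $b=b_s$.} We claim that $f^b$ and $g^b$ are linearly dependent in case (i), and that $f^b=0$ in case (ii). Assume $f^b\ne0$. By (U) there is a row $c_2$ with $F_{j,c_2}\ne0$ for at least $n-1$ nonzero values of $j$.

In case (i) define $G_{j,c_2}$ from $g$ as in \eqref{row}. In case (ii) let it be the constant $\sum_{c_1}\omega^{-jc_1}w(c)$. For $j,j'\ne0$, the Laurent polynomial
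\[
F_{j,c_2}(X^j)\,G_{j',c_2'}(X^{j'})-F_{j',c_2'}(X^{j'})\,G_{j,c_2}(X^j)
\]
vanishes at the $4n$ algebraically independent points $a_i$. Its coefficients lie in a field generated by at most $4(n-1)$ numbers, so it is identically zero. Hence there is a rational function $\rho$ such that
\begin{equation}\label{rho}
G_{j,c_2}(X^j)=\rho(X)F_{j,c_2}(X^j)\qquad\text{for all }j\ne0,\ c_2\in J.
\end{equation}

Suppose $\rho$ has degree $e\ge1$ as a map of the Riemann sphere. Whenever $j\neq0$ and $F_{j,c_2}\ne0$, we have $e=|j|\deg(G_{j,c_2}/F_{j,c_2})$, and both factors are at most $n-1$. Then $e\le(n-1)^2$ has at least $(n-1)/2$ positive divisors. This is impossible for large $n$, since the number of divisors of $e$ is $O(e^{1/4})$ \cite[Theorem 315]{HW}. So $\rho$ is constant.

In case (i), \eqref{rho} and (U) give $g^b=\rho f^b$. In case (ii), the $F_{j,c_2}$ have no constant term, so \eqref{rho} forces $G_{j,c_2}=0$ for all $j\ne0$. The hypothesis of (ii) then gives $F_{j,c_2}(a_i^j)=0$ for every $i$. Thus $F_{j,c_2}=0$ for all $j\neq0$, a contradiction. The claim follows.

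\emph{Step 2: all values of $b$.} The Laurent polynomial $\varphi^f_{xy}$ takes the value $f(x,y,z)$ at $\omega^z$ for $z\in\IZ_n$ and vanishes at the other $n-1$ roots of unity of order dividing $p$. Therefore
\[
\varphi^f_{xy}(\zeta)=A^f_{xy}(\zeta)\,\zeta^{1-n}\prod_{z\in\IZ_p\setminus\IZ_n}(\zeta-\omega^z),
\]
where the polynomials $A^f_{xy}$ have degree at most $n-1$, depend linearly on $f$, and determine $f$. For fixed $x\ne0$, the $75$ blocks $C_{x,s}=\{b_s^x\omega^{c_2}:c_2\in J\}$ are disjoint and contain no root of unity. In case (ii), $A^f_{xy}$ vanishes on all of them, so $f=0$ by \eqref{75}.

In case (i), for each $s$ there is $(\lambda_s,\lambda_s')\ne(0,0)$ such that $\lambda_sA^f_{xy}+\lambda'_sA^g_{xy}$ vanishes on $C_{x,s}$ for all $x\neq0$ and all $y$. Following Guruswami and Kopparty \cite{GK}, consider the folded Wronskian
\[
A^f_{xy}(\zeta)A^g_{xy}(\omega\zeta)-A^f_{xy}(\omega\zeta)A^g_{xy}(\zeta).
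\]
It has degree at most $2n-2$ and at least $75(r-1)$ zeros, so it vanishes identically. It follows that $A^f_{xy}$ and $A^g_{xy}$ are linearly dependent. Otherwise their span would have a monic basis of degrees $d<d'<p$, whose folded Wronskian has leading coefficient $\omega^{d'}-\omega^d\ne0$.

We can thus write $(A^f_{xy},A^g_{xy})=A_{xy}\,v_{xy}$ with a polynomial $A_{xy}$ and a vector $v_{xy}\in\IC^2$. If $f$ and $g$ were independent, there would be two indices $(x,y)$ with nonzero polynomials and independent vectors. No $(\lambda_s,\lambda_s')$ annihilates both vectors. For each $s$, one of the two polynomials would then vanish on its $s$-th block. This gives $75r\le2(n-1)$, contrary to \eqref{75}.
\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

\subsection{Unavoidable ambiguities}\label{sec:lower}

Part (i) below adapts the complement property of Balan, Casazza and Edidin \cite{BCE}.

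\begin{thm}[Lower bound]\label{thm:lower}
Let $n\ge2$, and let $(\mu,\cT)$ be any uniformly unique scheme with a phase mask $\mu$. Then
\begin{itemize}
\item[(i)] $|\cT|\ge2\lfloor(n+1)/4\rfloor+1\ge n/2$;
\item[(ii)] $\cT$ contains a direction from each of the three families.
\end{itemize}
Part (i) remains true if arbitrarily many masks are used in each direction.
\end{thm}

\begin{rmk}
It is stated in \cite[Theorem 5.5]{F21} that $n$ projections are necessary even with full phase information. The argument there treats the columns of the 3D Fourier transform separately, whereas zero padding couples them. We do not rely on that statement.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Every projection has the same sum as the object. Hence $m\le(n+1)/4$ projections define a linear map of rank at most
\[
1+m(p^2-1)=1+4mn(n-1)\le n^3-n+1<n^3.
\]
If (i) fails, split $\cT$ into two sets $\cT_1,\cT_2$ of size at most $(n+1)/4$. Choose $h_i\ne0$ whose projections vanish for all directions in $\cT_i$. If $h_1$ and $h_2$ are proportional, then $h_1$ has the same data as $0$. Otherwise $f=h_1+h_2$ and $g=h_1-h_2$ are linearly independent, while $g_\bt=\pm f_\bt$ for every $\bt\in\cT$. No mask distinguishes them.

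(ii) Suppose the $z$-family is missing; the other cases are alike. Let $e=(0,0,-1)$, $f=2\delta_0+\delta_e$ and $g=\delta_0+2\delta_e$. Both objects lie in the planes $x=0$ and $y=0$. For each $\bt\in\cT$, their projections therefore occupy the same two pixels, with values $(2,1)$ and $(1,2)$. Since $|\mu|=1$, the autocorrelations \eqref{auto} coincide.
\end{proof}

\subsection{A window and a reference}

We return to the $x$-family and large $n$. Let
\[
q=\lfloor(n-1)/2\rfloor,\qquad \Omega=\IZ_p\times\lb n-q,n-1\rb,\qquad B=\IZ_p\times\lb n-q+r,n-1\rb.
\]
The strips $\Omega$ and $-\Omega$ are disjoint from each other and from $\IZ_n^2$. Also $B\subset\Omega$ and $R\subset-\Omega$. Call a lag $d\in\IZ^2$ \emph{far} if $d_2\ge p-q$. The definitions give two facts.
\begin{itemize}
\item[(F1)] If $c,c'\in\IZ_p^2$ and $c-c'$ is far, then $c\in\Omega$ and $c'\in-\Omega$.
\item[(F2)] Every lag in $B-R$ is far.
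\end{itemize}

We shall correlate a window $E\subset B$ with the reference $R$. Such cross terms between separated unknown objects are the basis of double-blind holography \cite{Leshem}. Here the window and the reference occur only in the proof.

\begin{lem}\label{lem:window}
There is a set $E\subset B$ such that $\nu:=\max_{d\ne0}|E\cap(E+d)|$ satisfies
\[
|E|\ge\nu+2|R|+p^2/36.
\]
\end{lem}

\begin{proof}
Put each point of $B$ into $E$ independently with probability $1/2$. For $d\ne0$, the variable $|E\setminus(E+d)|$ has mean at least $|B|/4$ and changes by at most one when one point is added or removed. By the bounded differences inequality \cite{McD}, it falls below $|B|/4-\sqrt{|B|\log|B|}$ with probability at most $|B|^{-2}$. Only the shifts in $B-B$ matter, and there are fewer than $4|B|$ of them. So some $E$ has $|E|-\nu\ge(1/4-o(1))|B|$. Since $|B|=(17/72+o(1))p^2$ and $|R|=(1/72+o(1))p^2$, this gives $|E|-\nu-2|R|\ge(1/32-o(1))p^2$.
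\end{proof}

Fix such a set $E$.

\begin{lem}\label{lem:holo}
Let $u,v$ be supported in $E$, and let $u',v'$ be linearly independent and supported in $R$. If $u\star u'=v\star v'$, then the entries of $u$ generate a field of transcendence degree at most $\nu+2|R|$ over $\IQ$.
\end{lem}

\begin{proof}
For fixed $u',v'$, the solutions $(u,v)$ supported in $E$ form a linear space. It has a basis over the field generated by the $2|R|$ entries of $u'$ and $v'$. It suffices to show that its dimension is at most $\nu$.

Represent $u$ by $\sum u(c)z^c$ and $u'$ by $\sum u'(c)z^{-c}$, and likewise $v$ and $v'$. Then $\star$ is multiplication of Laurent polynomials. The dimension in question depends only on the span of $u'$ and $v'$. We may therefore assume that their lexicographically leading exponents $e$ and $e'$ differ.

The map $(u,v)\mapsto u$ is injective on solutions. For a nonzero solution, comparison of leading terms puts the leading exponent of $u$ in $E\cap(E+e'-e)$. The dimension of a finite-dimensional space of Laurent polynomials equals the number of its leading exponents, which is here at most $\nu$.
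\end{proof}

\subsection{Specialization of the mask}

We use Chevalley's extension theorem in the following form.

\begin{prop}[{\cite[Theorem 5.21]{AM}}]\label{prop:place}
Every homomorphism from a subring of $\IC$ to $\IC$ extends to a homomorphism $\pi:\cO\to\IC$, where $\cO$ is a subring of $\IC$ containing $z$ or $1/z$ for each $z\in\IC^*$.
\end{prop}

Divisibility in $\cO$ compares any two nonzero complex numbers. So any nonzero finite array can be divided by one of its entries to give an array over $\cO$ with an entry equal to $1$. Applying $\pi$ entrywise then gives a \emph{nonzero} array, which we call a \emph{reduction} of the original one.

For a generic scheme with directions $\tau_1,\dots,\tau_m$, put
\[
\IK=\IQ(\omega,\tau_1,\dots,\tau_m),\qquad U_lf=\mu1_EP_lf,\qquad U_l'f=1_RP_lf.
\]
The matrices $P_l$ have entries in $\IK$, and the $\mu(c)$ are algebraically independent over $\IK$.

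\begin{prop}\label{prop:rigid}
Let the scheme be generic. For every nonzero $f\in V_*$ there is a set $\cL(f)$ of more than $m-300n$ indices with the following property. If $l\in\cL(f)$ and
\[
U_lf\star u'=v\star v',
\]
with $v$ supported in $E$ and $u',v'$ supported in $R$, then $u'$ and $v'$ are linearly dependent.
\end{prop}

\begin{proof}
Order $\IZ^E$ lexicographically and write $\mu^I=\prod_{c\in E}\mu(c)^{I(c)}$ for $I\in\IZ^E$. The monomials $\mu^I$ with $I\ge0$ in this order form a $\IK$-basis of a ring. The $\IK$-linear map that fixes $1$ and kills every $\mu^I$ with $I>0$ is a ring homomorphism. Extend it to $\pi:\cO\to\IC$ by Proposition \ref{prop:place}.

The assertion is unchanged by scaling $f$, so assume that $f$ has entries in $\cO$ and $\pi f\ne0$. Let $\cL(f)$ be the set of $l$ for which $P_l(\pi f)=\pi(P_lf)$ has fewer than $p^2/36$ zeros. By Proposition \ref{prop:zeros}, $|\cL(f)|>m-300n$.

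Fix $l\in\cL(f)$, put $w=P_lf$, and let $E_l=\{c\in E:\pi w(c)\ne0\}$. By Lemma \ref{lem:window}, $|E_l|>\nu+2|R|$. We claim that the entries $\mu(c)w(c)$, $c\in E_l$, of $U_lf$ are algebraically independent over $\IQ$. The argument is the usual one behind Abhyankar's inequality \cite{Abh}. Given a nontrivial relation $\sum_I\gamma_I\mu^Iw^I=0$ among them, let $I_0$ be the least exponent with $\gamma_{I_0}\ne0$. Dividing by $\mu^{I_0}$ and applying $\pi$ gives $\gamma_{I_0}(\pi w)^{I_0}=0$, which is false. The proposition now follows from Lemma \ref{lem:holo}.
\end{proof}

\section{Uniqueness theorems}\label{sec:unique}

We begin with one family of directions. The objects below are arbitrary and may depend on the mask and on the directions.

\begin{thm}[Uniform uniqueness modulo a planar ambiguity]\label{thm:one}
Let $n$ be sufficiently large, and let $(\mu,\cT)$ be a generic scheme with $m\ge600n$ directions from the $x$-family. If $f,g\in V$ have the same coded diffraction patterns, then either $g=e^{\im\theta}f$ for some $\theta\in\IR$, or both $f$ and $g$ are supported on the plane $x=0$.
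\end{thm}

\begin{rmk}
The second alternative cannot be removed, by Theorem \ref{thm:lower}(ii). It corresponds to the direction-independent projections in \cite[Theorem 5.1]{F21}.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By genericity, the numbers $\mu(c)$, $c\in\Omega$, and $\mu(c')^{-1}$, $c'\in-\Omega$, generate a polynomial ring over $\IK$. Define a homomorphism on this ring by fixing $\IK$ and setting
\begin{equation}\label{special}
\mu(c)\mapsto\mu(c)1_E(c)\quad(c\in\Omega),\qquad \mu(c')^{-1}\mapsto1_R(c')\quad(c'\in-\Omega).
\end{equation}
Extend it by Proposition \ref{prop:place}. All reductions in this proof refer to this extension $\pi$.

\emph{Step 1: the components in $V_*$.} We use the rank-two lifting of \cite{BCMN}. Suppose that
\[
Q=f_*\otimes\bar f_*-g_*\otimes\bar g_*\in V_*\otimes V_*
\]
is nonzero. The matrices $P_l$ are real, and projections of objects in $V_0$ vanish on $\pm\Omega$. By (F1), equality of the autocorrelations \eqref{auto} gives
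\begin{equation}\label{far}
\sum_{\substack{c\in\Omega,\ c'\in-\Omega\\ c-c'=d}}\mu(c)\mu(c')^{-1}\big((P_l\otimes P_l)Q\big)(c,c')=0
\end{equation}
for every $l$ and every far lag $d$.

Let $Q_1$ be a reduction of $Q$. It is nonzero and has rank at most two, since its $3\times3$ minors vanish. Write
\[
Q_1=f_1\otimes f_1'-g_1\otimes g_1',
\]
with all four factors in $V_*$, with $f_1\ne0$, and with $f_1',g_1'$ linearly independent. If the rank is one, this is done by taking $g_1=0$ and any $g_1'$ independent of $f_1'$. Normalizing $Q$ in \eqref{far} and applying $\pi$ gives
\[
U_lf_1\star U_l'f_1'=U_lg_1\star U_l'g_1'
\]
at the far lags. By (F2), both sides vanish at all other lags.

By Proposition \ref{prop:rigid}, $U_l'f_1'$ and $U_l'g_1'$ are linearly dependent for every $l\in\cL(f_1)$. There are more than $300n$ such indices, which contradicts Proposition \ref{prop:strip}(i). Hence $Q=0$. After multiplying $g$ by a phase factor, we have $g_*=f_*$.

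\emph{Step 2: the components in $V_0$.} Put $h=g-f\in V_0$ and $s=g+f$. If $h=0$ or $f_*=0$, one of the two alternatives holds. Suppose that $h\ne0$ and $s_*=2f_*\ne0$. Consider the Laurent polynomials
\[
S_l(z)=\sum_c\mu(c)(P_ls)(c)z^c,\qquad S_l^\dagger(z)=\sum_c\mu(c)^{-1}(P_l\bar s)(c)z^{-c},
\]
and define $H,H^\dagger$ from $h$ in the same way. Since $h\in V_0$, the polynomials $H$ and $H^\dagger$ are nonzero and do not depend on $l$.

The objects $g=(s+h)/2$ and $f=(s-h)/2$ have the same patterns, so $S_lH^\dagger=-HS_l^\dagger$ for every $l$. For any two indices $l,l'$ it follows that
\[
S_lS_{l'}^\dagger H^\dagger=-HS_l^\dagger S_{l'}^\dagger=S_{l'}S_l^\dagger H^\dagger.
\]
Cancelling $H^\dagger$, we obtain
\[
(\mu P_ls)\star(\mu^{-1}P_{l'}\bar s)=(\mu P_{l'}s)\star(\mu^{-1}P_l\bar s).
\]
At the far lags this identity involves only $s_*$ and $\bar s_*$, and it is bilinear in them. We may therefore normalize the two arrays separately. Let $s_1,s_1'\in V_*\setminus\{0\}$ be their reductions. Applying $\pi$ and using (F1) and (F2) as before, we find
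\[
U_ls_1\star U_{l'}'s_1'=U_{l'}s_1\star U_l's_1'.
\]
By Proposition \ref{prop:rigid}, the arrays $U_l's_1'$ with $l\in\cL(s_1)$ are pairwise linearly dependent. They are therefore multiples of one array. Since $|\cL(s_1)|>300n$, Proposition \ref{prop:strip}(ii) gives $s_1'=0$, a contradiction.
\end{proof}

Using all three families removes the planar ambiguity.

\begin{thm}[Uniform uniqueness]\label{thm:all}
Let $n$ be sufficiently large. Every generic scheme with one phase mask and at least $600n$ directions from each of the three families is uniformly unique. In particular, if the phases and slopes of such a scheme are independent continuous random variables, then with probability one it determines all objects simultaneously up to a global phase factor.

The least number $m(n)$ of diffraction patterns in a uniformly unique scheme with one phase mask satisfies
\[
n/2\le m(n)\le1800n.
\]
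\end{thm}

\begin{proof}
Suppose $f$ and $g$ have the same patterns and do not differ by a phase factor. Apply Theorem \ref{thm:one} to each family, permuting the coordinates of the objects. Then $f$ and $g$ are supported on all three coordinate planes, so they are multiples of $\delta_0$. Their patterns are the constants $|f(0)|^2$ and $|g(0)|^2$. Hence they do differ by a phase factor, a contradiction. The remaining assertions follow from Remark \ref{rmk:generic} and Theorem \ref{thm:lower}.
\end{proof}

\section{Conclusion and discussions}\label{sec:conclude}

For large $n$, the object-by-object guarantee of \cite{F21} can be made uniform, and its conditions on the object removed, at the price of a constant factor in the number of patterns and the use of all three families. The resulting scheme records $O(n^3)$ intensities for $n^3$ complex unknowns.

Uniformity also gives a qualitative stability statement, by a standard compactness argument. The matrices $f\otimes\bar f-g\otimes\bar g$ form a closed cone, and the difference of the data is a linear function of this matrix. For a scheme as in Theorem \ref{thm:all}, this function vanishes on the cone only at zero. Writing $I(f)$ for the vector of all measured intensities, we obtain
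\[
\|f\otimes\bar f-g\otimes\bar g\|\le C\,\|I(f)-I(g)\|\qquad\text{for all }f,g\in V.
\]
The constant $C$ depends on the scheme. Our method gives neither an estimate for it nor an efficient reconstruction algorithm.

We have determined the order of $m(n)$ but not its leading constant. The constants in the upper bound have not been optimized, and small $n$ is not covered. In particular, it remains open whether $n+1$ patterns, or even $(1/2+o(1))n$, can give uniform uniqueness with one mask.

\end{document}
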